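# How Much Can a Longer Preview Hurt in Balanced Dynamic Potential LQ Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a longer preview can harm every player of a linear-quadratic (LQ) dynamic potential game with sequentially revealed costs. The cost matrices are random with a known law, the state cost is shared, previews are public, and the players follow the feedback Nash equilibrium for the information they have. We assume *balanced* control weights, the condition that preserves the potential structure whichever state costs are revealed. For every choice of balanced weights, we determine the exact worst-case factor by which preview can raise the expected cost. If each of $N\ge2$ players pays only for its own control, the factor is $N^2/(2N-1)$ in state dimension at least two and $N^2/(4N-4)$ in dimension one. For two players these values are $4/3$ and $1$. With time-varying control weights and rare large state weights, these factors are approached for every invertible state matrix, by a single additional step of preview, from any window length. For two such players, the price of uncertainty is at least $-1/4$ times the equilibrium cost in hindsight, and this constant is optimal. Without balance, no finite factor exists.

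## I. INTRODUCTION

Noncooperative dynamic games describe several agents who steer a common system while pursuing their own objectives [1]. In *dynamic potential LQ games*, a feedback Nash equilibrium can be obtained from a single optimal control problem [2]. Chen, Molloy and Shames [3] studied such games when the cost matrices become known only $W$ steps in advance, with the shared use of a community battery as motivation. They defined the *price of uncertainty* (PoU) of an online policy as its average cost minus that of the equilibrium computed in hindsight. Their bounds allow the PoU to have either sign.

For a single controller, the PoU is the dynamic regret of online LQ control [4], [5], which is nonnegative. A longer preview cannot raise the best achievable expected cost, because extra information can be ignored. A player, however, cannot make the others ignore a public forecast. We therefore ask: *can a longer preview make every player worse off, and by how much?* The answer matters to an operator who decides how far ahead to publish forecasts. To separate the effect of information from the errors of a particular algorithm, we give the costs a probability law and compare the equilibria under different windows.

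It is classical that information can have negative value in games [6], [7], and that uncertainty can ease a commons problem [8]. The closest quantitative results concern static games. In routing with affine latencies, full disclosure is within a factor $4/3$ of the best signalling scheme [9]; see also [10]. Nachbar and Xu [11] show that the gain from withholding information is at most the price of anarchy, and that some games attain this bound. We borrow their passage from an efficiency bound to an information bound. Here it requires an efficiency bound for feedback equilibria that is uniform in the horizon, and for a scalar state it does not give the right constant.

For dynamic LQ games, Başar and Zhu [12] bound the price of anarchy and compare open-loop with feedback information in scalar deterministic models. Chiu and Hale [13] show that privacy noise can benefit an agent whose state cost is not convex. We know of no earlier bound on the harm caused by previewing costs.

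Our contributions are as follows. The first three assume balanced control weights.

1. We bound the increase in expected equilibrium cost caused by any additional public information, uniformly in the horizon and in the law of the costs.
2. We show that the bound is exact in every state dimension, already for one extra step of preview. In dimension at least two, every finite nondecreasing profile of cost against preview that respects the bound can be approximated.
3. We obtain the optimal relative lower bound on the PoU when each player pays only for its own control.
4. We show that without balance the harm is unbounded, even for two players and a scalar state.

Section II sets up the game and computes its equilibrium. Section III states the main results, Section IV works through an example, and Section V concludes. The main proofs are in the Appendix.

*Notation.* We write $\mathbb N_k=\{1,\dots,k\}$. The sets $\mathbb S^n_+$ and $\mathbb S^n_{++}$ contain the positive semidefinite and positive definite $n\times n$ matrices, and $\preceq$ is the semidefinite order. The first coordinate vector is $e_1$. Relations between random quantities hold almost surely.

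## II. PROBLEM FORMULATION

### A. LQ Dynamic Feedback Game with Sequentially Revealed Random Costs

There are $N\ge2$ players, with controls $u^i_t\in\mathbb R^m$ stacked in $\mathbf u_t$. The state $x_t\in\mathbb R^n$ satisfies
$$x_{t+1}=Ax_t+\mathbf B\mathbf u_t,\qquad x_1=\bar x_1,\qquad \mathbf B=[B^1,\dots,B^N]\neq0 .$$
Player $i$ pays
$$C^i=\sum_{t=1}^{T-1}x_{t+1}^{\mathsf T}Q_{t+1}x_{t+1}+\mathbf u_t^{\mathsf T}R^i_t\mathbf u_t .$$
We call $Q_{t+1}\in\mathbb S^n_+$ the *state weight* and $R^i_t\in\mathbb S_+^{Nm}$ the *control weights* of stage $t$. They are random, with a commonly known law, and may be dependent across stages.

An *information structure* is an increasing sequence $\mathcal H=(\mathcal H_t)$ of $\sigma$-fields, shared by all players, such that each $R^i_t$ is $\mathcal H_t$-measurable. *Preview $W$* is the structure in which $\mathcal H_t$ is generated by the weights of all stages $\tau\le t+W$, as in [3]. Preview $W=\infty$ is hindsight.

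**Definition 1.** A feedback policy chooses $u^i_t$ as a function of $x_t$ and the information $\mathcal H_t$. A profile of such policies is a *feedback Nash equilibrium* if, at every time $t$ and every state, no player can lower its expected remaining cost given $\mathcal H_t$ by changing its own control at time $t$.

**Definition 2 (Price of Uncertainty [3]).** For a realisation of the weights, let $J^*$ be the players' average cost at the equilibrium in hindsight. The price of uncertainty of a policy profile is $\mathrm{PoU}=\frac1N\sum_iC^i-J^*$.

### B. Technical Assumptions and Preliminary Results

Let $R^p_t$ be the matrix whose $i$-th block row is the $i$-th block row of $R^i_t$. This is the control weight of the potential in [2], [3].

**Assumption 1.** The matrix $R^p_t$ is symmetric and positive definite. The random matrices $Q_{t+1}$, $R^i_t$ and $(R^p_t)^{-1}$ are bounded.

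Define
$$S_t=\mathbf B(R^p_t)^{-1}\mathbf B^{\mathsf T},\qquad M^i_t=\mathbf B(R^p_t)^{-1}R^i_t(R^p_t)^{-1}\mathbf B^{\mathsf T}.$$

**Assumption 2.** The control weights are *balanced*: $M^1_t=\dots=M^N_t=:M_t$ for all $t$.

Whenever we call weights balanced, it is understood that $R^p$ is symmetric and positive definite.

**Lemma 1.** *Under Assumptions 1 and 2, each information structure $\mathcal H$ has a unique feedback Nash equilibrium. Set $V_T=0$ and*
$$P_t=\mathbb E[Q_{t+1}+V_{t+1}\mid\mathcal H_t],\qquad V_t=A^{\mathsf T}F_t(P_t)A,\tag{1}$$
$$F_t(P)=(I+PS_t)^{-1}(P+PM_tP)(I+S_tP)^{-1}.\tag{2}$$
*Every player has the same expected cost $J(\mathcal H)=\mathbb E[\bar x_1^{\mathsf T}V_1\bar x_1]$. Along the equilibrium, the vector $w_t=P_tx_{t+1}$ satisfies*
$$x_{t+1}=Ax_t-S_tw_t,\qquad \mathbf u_t^{\mathsf T}R^i_t\mathbf u_t=w_t^{\mathsf T}M_tw_t .\tag{3}$$

*Proof.* Suppose that each player's expected cost from time $t+1$ on is $x_{t+1}^{\mathsf T}V_{t+1}x_{t+1}$, with $V_{t+1}\succeq0$ bounded. At time $t$ and state $x$, player $i$ minimises $\mathbf u^{\mathsf T}R^i_t\mathbf u+y^{\mathsf T}P_ty$, where $y=Ax+\mathbf B\mathbf u$. This is strictly convex in $u^i$. The first-order conditions stack to
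$$R^p_t\mathbf u+\mathbf B^{\mathsf T}P_ty=0 .$$
They have exactly one solution, since $R^p_t+\mathbf B^{\mathsf T}P_t\mathbf B\succ0$. It satisfies $y=(I+S_tP_t)^{-1}Ax$, and player $i$ pays $y^{\mathsf T}(P_t+P_tM^i_tP_t)y$. By Assumption 2 this equals $x^{\mathsf T}V_tx$ for every $i$, and (3) follows from the same formulas. ∎

We write $J_W$ for the cost under preview $W$. The equilibrium under preview $W$ thus has
$$\mathbb E[\mathrm{PoU}]=J_W-J_\infty .$$

We next relate balance to the setting of [3]. For two players and deterministic weights, let $P^i_t$ be $Q_t$ plus the matrix of player $i$'s equilibrium cost from time $t$ on. The *potential conditions* of [2] and [3, Assumption 1] are that

- the matrix $\Theta_t$ with blocks $[R^i_t]_{ij}+B^{i\mathsf T}P^i_{t+1}B^j$ is symmetric and positive definite, and
- $\mathbf B^{\mathsf T}P^1_tA=\mathbf B^{\mathsf T}P^2_tA$.

The algorithm of [3] repeats the last revealed stage up to the horizon, and it needs the resulting game to remain a potential game.

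**Lemma 2.** *Let $N=2$, let $A$ be invertible, and let Assumption 1 hold.*

*i) Every sequence of balanced control weights satisfies the potential conditions, for all positive definite state weights.*

*ii) If the potential conditions hold for all $Q_T$ in a nonempty open subset of $\mathbb S^n_{++}$, then the control weights of the last stage are balanced.*

*Proof.* i) Lemma 1 gives $P^1_t=P^2_t$, and so $\Theta_t=R^p_t+\mathbf B^{\mathsf T}P^1_{t+1}\mathbf B$.

ii) Put $D=M^1_{T-1}-M^2_{T-1}$ and $Y=(Q_T^{-1}+S_{T-1})^{-1}$. The proof of Lemma 1 gives $P^1_{T-1}-P^2_{T-1}=A^{\mathsf T}YDYA$. The potential conditions therefore imply $DYA\mathbf B=0$. This holds for an open set of symmetric $Y$, hence for all symmetric $Y$ by linearity. Since $A\mathbf B\ne0$, we get $D=0$. ∎

Balance is therefore exactly what allows any stage to be repeated, whichever state weights arrive.

**Definition 3 (Cost Share).** For balanced weights with matrices $S$ and $M$, the *cost share* of a direction $v$ with $\mathbf B^{\mathsf T}v\neq0$ is $v^{\mathsf T}Mv/v^{\mathsf T}Sv$.

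The share compares what a player pays for the joint control $\mathbf u=(R^p)^{-1}\mathbf B^{\mathsf T}v$ with what the potential charges for it. It is positive, because $v^{\mathsf T}Mv=0$ would give $R^i\mathbf u=0$ for all $i$, and hence $R^p\mathbf u=0$. It depends only on the direction of $\mathbf B^{\mathsf T}v$, so it attains its minimum and maximum.

**Remark 1.** We say that the game has *private effort* if player $i$ pays only $u_t^{i\mathsf T}r^i_tu^i_t$ for control. Balance then means that $B^i(r^i_t)^{-1}B^{i\mathsf T}$ does not depend on $i$, and every cost share equals $1/N$. The battery model of [3], with its condition $b_1^2/r_{1,t}=b_2^2/r_{2,t}$, has control weights of this type.

## III. MAIN RESULTS AND PoU ANALYSIS

### A. The Worst-Case Cost of Preview

For $c>0$, define
$$\gamma_1(c)=\begin{cases}\dfrac1{4c(1-c)},&c<\frac12,\\[6pt] 1,&\frac12\le c\le2,\\[2pt] \infty,&c>2,\end{cases}\qquad\quad \gamma_n(c)=\begin{cases}\dfrac1{c(2-c)},&c<2,\\[6pt] \infty,&c\ge2,\end{cases}\quad(n\ge2).$$
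For $0<c_-\le c_+$ and state dimension $n$, put
$$\Gamma=\max\{\gamma_n(c_-),\gamma_n(c_+)\}.\tag{4}$$
This is also the maximum of $\gamma_n$ on $[c_-,c_+]$.

**Theorem 1 (Upper Bound).** *Let Assumptions 1 and 2 hold, let $c_-S_t\preceq M_t\preceq c_+S_t$ for all $t$, and suppose that $\Gamma<\infty$. If two information structures satisfy $\mathcal H_t\subseteq\mathcal G_t$ for all $t$, then*
$$J(\mathcal G)\le\Gamma\,J(\mathcal H).$$
*In particular, $J_{W'}\le\Gamma J_W$ whenever $W\le W'\le\infty$.*

*Proof.* See Appendix B. ∎

For the converse, fix $\mathbf B$ and balanced weights $R^1,\dots,R^N$, and let $c_-$ and $c_+$ be their smallest and largest cost shares. Fix also an invertible matrix $A$. Let $\mathcal C$ be the class of games on this system with

- any horizon and any initial state $\bar x_1\ne0$;
- control weights $R^i_t=\rho_tR^i$, for deterministic scalars $\rho_t>0$;
- positive definite state weights that take finitely many values.

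**Theorem 2 (Exactness).** *Suppose that $c_-=c_+$, or that $A$ is a multiple of the identity.*

*i) For every integer $W\ge0$,*
$$\sup_{\mathcal C}\ \frac{J_{W+1}}{J_W}=\Gamma .$$

*ii) Let $n\ge2$, let $0<\mu_0\le\dots\le\mu_K<\Gamma\mu_0$, and let $\delta>0$. Some game in $\mathcal C$ has*
$$|J_W-\mu_{\min\{W,K\}}|<\delta\qquad\text{for all }0\le W\le\infty .$$

*Proof.* See Appendix C. ∎

With private effort we have $c_-=c_+=1/N$, so Theorem 2 applies to every invertible $A$. The exact factors are:

| | $n=1$ | $n\ge2$ |
|---|---|---|
| Two players | $1$ | $4/3$ |
| $N$ players | $N^2/(4N-4)$ | $N^2/(2N-1)$ |

**Remark 2.** For $n\ge2$, we have $\Gamma=1$ if and only if $M=S$. In that case (1) is the ordinary Riccati recursion of a single controller. For all other balanced weights, Theorem 2 ii) gives games in which each of the first $K$ extensions of the window makes every player strictly worse off.

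**Remark 3.** The mechanism behind the factor $4/3$ is as follows. In a feedback equilibrium, each player postpones effort in order to shift it onto the other, an effect known from [14]. Suppose that there is a small chance of a heavy penalty for leaving the efficient schedule. Players who cannot see the penalty coming keep to the schedule. One more step of preview almost always tells them that no penalty is due, and they postpone again. The second state coordinate stores the schedule.

The class $\mathcal C$ allows time-varying control weights. The factor for $n\ge2$ is also approached in a stationary model, if the dimension grows with $W$.

**Theorem 3 (Stationary Costs).** *Let $R^1,\dots,R^N$ be balanced for a nonzero row vector $b$, with cost share $c<2$. Let $W\ge0$ and $\delta>0$. There is a game with*

- *$n=W+3$ and $\mathbf B=e_1b$, with $A$ invertible and $(A,\mathbf B)$ stabilisable,*
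- *constant control weights $R^i$, and*
- *i.i.d. positive definite state weights taking two values,*

*such that $J_{W'}/J_W\ge\frac1{c(2-c)}-\delta$ for all $W<W'\le\infty$.*

*Proof.* See Appendix D. ∎

A shared state cost alone does not limit the harm.

**Proposition 1.** *Let $N=2$, $n=1$, $A=1$ and $\mathbf B=[1,1]$. Consider private-effort games that satisfy Assumption 1 but need not be balanced. They have unique feedback Nash equilibria. If $J_W$ denotes the average of the two expected equilibrium costs, then $\sup J_{W+1}/J_W=\infty$ for every $W$.*

*Proof.* See Appendix E. ∎

### B. PoU Analysis

**Corollary 1.** *Consider private-effort games under Assumptions 1 and 2. For every realisation of the weights and every control sequence,*
$$\mathrm{PoU}\ge-\Big(1-\frac1N\Big)^2J^*.\tag{5}$$
*If $n\ge2$ and $A$ is invertible, then for every finite $W$ the equilibrium under preview $W$ satisfies*
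$$\inf_{\mathcal C}\ \frac{\mathbb E[\mathrm{PoU}]}{\mathbb E[J^*]}=-\Big(1-\frac1N\Big)^2 .$$

*Proof.* See Appendix E. ∎

For two players, no algorithm, including that of [3], can undercut the equilibrium in hindsight by more than 25%. When $n\ge2$, rational online play can come arbitrarily close to this saving, however long the window is.

**Remark 4.** Inequality (5) says that the price of anarchy is at most $N^2/(2N-1)$. The two costs compared in (11) below show that this value is approached already for $n=1$. For a scalar state, the worst-case harm from information is therefore strictly smaller than the worst-case price of anarchy.

The suprema above impose no common bound on the weights. Some harm, however, occurs under arbitrarily small uncertainty. The next result covers the dynamics of the battery model in [3].

**Proposition 2.** *Let $N=2$, $n\ge2$, $T=3$ and $\mathbf B=e_1b$, with $A$ invertible and constant balanced private-effort weights. Fix $Q_2,\bar Q_3\succ0$. Suppose that $A\bar x_1$ is not a multiple of $e_1$, and that $\mathbf u_1\ne0$ at the equilibrium for $Q_3=\bar Q_3$. Then every neighbourhood of $\bar Q_3$ contains two matrices such that $J_1>J_0$ when $Q_3$ equals each with probability $1/2$.*

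*Proof.* See Appendix E. ∎

## IV. NUMERICAL EXAMPLE

We illustrate Theorem 2 with a limiting case that can be solved by hand. Two users must bring the deviation $y$ of a battery level from $1$ to $0$ in two decisions. A joint change of size $\ell$ costs each user $\ell^2/2$. Between the decisions is a stage at which they cannot act, and at which each pays $\Xi(y-\frac12)^2$. The reference value $\frac12$ is held in an uncontrolled state coordinate.

Let $\phi$ be the conditional mean of $\Xi$ at the first decision. By Lemma 1, that decision leaves $y=\frac12+\frac1{6+4\phi}$, and each user's expected cost is
$$\frac14\Big(1+\frac{1+\phi}{(3+2\phi)^2}\Big).$$

Let $\Xi=100$ with probability $0.1$, and $\Xi=0$ otherwise. With $W=0$ we have $\phi=10$, so $J_0\approx0.2552$. With $W=1$ we have $\phi=\Xi$, so $J_1\approx0.2751$. The forecast raises both users' expected costs by about 7.8%.

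Now allow $H$ decisions, with penalties that enforce equal steps. As the penalties become rare and their means become large, $J_1/J_0$ tends to $2Hp_H$, where $p_1=\frac12$ and $p_{k+1}=p_k(1+p_k/2)/(1+p_k)^2$.

| $H$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| $J_1/J_0$ | 1.111 | 1.163 | 1.193 | 1.214 | $4/3$ |

## V. CONCLUSION AND FUTURE WORK

In balanced dynamic potential LQ games, the worst-case cost of a longer public preview is given exactly by (4). It depends only on the extreme cost shares and on whether the state is scalar. We have not treated players with different windows, whose actions would signal their forecasts. It also remains to find the exact factor under prescribed bounds on the weights, and to describe the nonmonotone profiles $W\mapsto J_W$ that can occur.

## REFERENCES

[1] T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*, 2nd edition. SIAM, 1998.

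[2] A. Prasad, P. S. Mohapatra and P. V. Reddy. On the structure of feedback potential difference games. *IEEE Transactions on Automatic Control*, 2023.

[3] Y. Chen, T. L. Molloy and I. Shames. Two-player dynamic potential LQ games with sequentially revealed costs. arXiv:2503.20234, 2025.

[4] R. Zhang, Y. Li and N. Li. On the regret analysis of online LQR control with predictions. *American Control Conference*, 2021.

[5] Y. Chen, T. L. Molloy, T. Summers and I. Shames. Regret analysis of online LQR control via trajectory prediction and tracking. *Learning for Dynamics and Control Conference*, 2023.

[6] J. Hirshleifer. The private and social value of information and the reward to inventive activity. *American Economic Review*, 61, 1971.

[7] T. Başar and Y.-C. Ho. Informational properties of the Nash solutions of two stochastic nonzero-sum games. *Journal of Economic Theory*, 7, 1974.

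[8] Y. Bramoullé and N. Treich. Can uncertainty alleviate the commons problem? *Journal of the European Economic Association*, 7, 2009.

[9] U. Bhaskar, Y. Cheng, Y. K. Ko and C. Swamy. Hardness results for signaling in Bayesian zero-sum and network routing games. *ACM Conference on Economics and Computation*, 2016.

[10] D. Acemoglu, A. Makhdoumi, A. Malekian and A. Ozdaglar. Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research*, 66, 2018.

[11] J. Nachbar and H. Xu. The power of signaling and its intrinsic connection to the price of anarchy. arXiv:2009.12903, 2020.

[12] T. Başar and Q. Zhu. Prices of anarchy, information, and cooperation in differential games. *Dynamic Games and Applications*, 1, 2011.

[13] C.-Y. Chiu and M. Hale. The cost of differential privacy in linear-quadratic dynamic games. arXiv:2610.07238, 2026.

[14] C. Fershtman and S. Nitzan. Dynamic voluntary provision of public goods. *European Economic Review*, 35, 1991.

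[15] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62, 2015.

## APPENDIX

### A. Auxiliary Lemmas

The first lemma is in the spirit of a smoothness inequality [15]. Its factor multiplies only the control cost, so it does not compound over time.

**Lemma 3.** *Let $c_-S\preceq M\preceq c_+S$ with $S\succeq0$ and $0<c_-\le c_+<2$. Put $\kappa=\max\{\gamma_2(c_-),\gamma_2(c_+)\}$. Then the map (2) satisfies, for all $P\succeq0$ and $z,w\in\mathbb R^n$,*
$$z^{\mathsf T}F(P)z\le(z-Sw)^{\mathsf T}P(z-Sw)+\kappa\,w^{\mathsf T}Mw .$$

*Proof.* Put $y=(I+SP)^{-1}z$ and $\lambda=Py$. The left side equals $y^{\mathsf T}Py+\lambda^{\mathsf T}M\lambda$. Since $z-Sw=y+S(\lambda-w)$ and $P\succeq0$,
$$(z-Sw)^{\mathsf T}P(z-Sw)\ge y^{\mathsf T}Py+2\lambda^{\mathsf T}S(\lambda-w).$$
It remains to show that
$$\lambda^{\mathsf T}(2S-M)\lambda-2\lambda^{\mathsf T}Sw+\kappa\,w^{\mathsf T}Mw\ge0 .$$
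Write $M=S^{1/2}CS^{1/2}$, where $C$ is symmetric with eigenvalues $c_k\in[c_-,c_+]$. Let $\alpha_k$ and $\beta_k$ be the coordinates of $S^{1/2}\lambda$ and $S^{1/2}w$ in an orthonormal eigenbasis of $C$. The expression equals
$$\sum_k\big[(2-c_k)\alpha_k^2-2\alpha_k\beta_k+\kappa c_k\beta_k^2\big].$$
Each term is nonnegative, because $c_k<2$ and $\kappa c_k(2-c_k)\ge1$. ∎

For a scalar state, $F(P)=f_c(SP)/S$, where $c=M/S$ and
$$f_c(p)=\frac{p(1+cp)}{(1+p)^2}.$$
Direct calculation gives
$$f_c'(p)=\frac{1+(2c-1)p}{(1+p)^3},\qquad f_c''(p)=-2\,\frac{2-c+(2c-1)p}{(1+p)^4},\tag{6}$$
$$\frac1{f_c(p)}=\frac1p+\frac{2-c+p}{1+cp}.\tag{7}$$

**Lemma 4.** *For $0<c\le2$, there is a concave nondecreasing function $\hat f_c\ge f_c$ on $[0,\infty)$ such that $\hat f_c(\kappa p)\le\kappa f_c(p)$ for all $p\ge0$ and $\kappa\ge\gamma_1(c)$.*

*Proof.* If $c\ge\frac12$, then $f_c$ is concave and increasing by (6). Since $f_c(0)=0$ and $\kappa\ge1$, we may take $\hat f_c=f_c$.

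If $c<\frac12$, put $p_*=1/(1-2c)$. By (6), $f_c$ is concave and increasing on $[0,p_*]$. It then decreases from $f_c(p_*)=\frac1{4(1-c)}$ to the limit $c$. Take $\hat f_c(p)=f_c(\min\{p,p_*\})$.

For $p\le p_*$, concavity gives $\hat f_c(\kappa p)\le\kappa\hat f_c(p)=\kappa f_c(p)$. For $p>p_*$, we have $\hat f_c(\kappa p)=\gamma_1(c)\,c\le\kappa f_c(p)$. ∎

The lower bounds use the following observation.

**Remark 5 (Continuity).** Recursion (1) makes sense for any positive semidefinite $S_t$, $M_t$ and $Q_{t+1}$, because $I+SP$ is invertible for $S,P\succeq0$. On a finite probability space with a fixed information structure, $J$ is continuous in these matrices and in $A$.

A *normal game* is a set of data for (1) with $S_t=s_te_1e_1^{\mathsf T}$ and $M_t=cS_t$, deterministic $s_t\ge0$, and finitely valued $Q_{t+1}\succeq0$. Its costs are defined by (1).

**Lemma 5 (Rare Penalties).** *Consider normal games with fixed $A$, $T$, $\bar x_1$ and $c$, with $s_t=1$, and with*
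$$Q_{t+1}=Q^0_{t+1}+\Xi_tv_tv_t^{\mathsf T}.$$
*Here $Q^0_{t+1}\succeq0$ and $v_t$ are fixed, $v_t^{\mathsf T}e_1=1$, and $\Xi_t\ge0$. Let $g(\phi)$ be the cost when $\Xi_t=\phi_t$ is deterministic.*

*i) The function $g$ extends continuously to $[0,\infty]^{T-1}$. A stage with $\phi_t=\infty$ moves the state from $Ax_t$ along $e_1$ to the hyperplane $v_t^{\mathsf T}x=0$. Its control cost is $c(v_t^{\mathsf T}Ax_t)^2$, and its penalty is zero.*

*ii) If a sequence of such games and information structures has $\mathbb E[\Xi_t\mid\mathcal H_t]\to\phi_t$ in probability for every $t$, with $\phi$ deterministic, then $J(\mathcal H)\to g(\phi)$.*

*Proof.* Let $G(D,\phi)=F(D+\phi vv^{\mathsf T})$ for $D\succeq0$. By (2),
$$z^{\mathsf T}G(D,\phi)z=y^{\mathsf T}Dy+\phi(v^{\mathsf T}y)^2+c\ell^2,\tag{8}$$
where
$$y=z-\ell e_1,\qquad \ell=\frac{e_1^{\mathsf T}Dz+\phi\,v^{\mathsf T}z}{1+D_{11}+\phi}.$$
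As $\phi\to\infty$, we have $v^{\mathsf T}y=v^{\mathsf T}z-\ell=O(1/\phi)$, uniformly for bounded $D$ and $z$. Hence $\ell\to v^{\mathsf T}z$, and the middle term of (8) tends to zero. So $G$ extends continuously to $\mathbb S^n_+\times[0,\infty]$, which proves i).

In particular, $G$ is bounded when $D$ is bounded. The matrices $V_t$ in ii) are therefore bounded independently of the $\Xi_t$. Backward induction with bounded convergence shows that they converge in $L^1$ to the matrices of the deterministic game. ∎

**Lemma 6 (Realisation).** *Under the hypotheses of Theorem 2, take a normal game of dimension $n$ with state matrix $I$, nonzero initial state and $c\in\{c_-,c_+\}$. Its costs $J_W$, $0\le W\le\infty$, can be approximated simultaneously by those of games in $\mathcal C$.*

*Proof.* Choose $v$ such that, for all $t\in\mathbb N_{T-1}$, the vector $v^{(t)}=(A^{-t})^{\mathsf T}v$ satisfies $\mathbf B^{\mathsf T}v^{(t)}\ne0$ and has cost share $c$. If $c_-=c_+$, any $v$ outside finitely many proper subspaces will do. If $A$ is a multiple of the identity, take any direction with share $c$.

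Let $U$ be invertible with first row $v^{\mathsf T}$. For $\eta>0$, put
$$L_t=\operatorname{diag}(1,\eta,\dots,\eta)\,UA^{-t}.$$
Denote the state weights of the normal game by $\tilde Q_{t+1}$ and its initial state by $\tilde x_1$. Define a game in $\mathcal C$ by
$$\bar x_1=L_0^{-1}\tilde x_1,\qquad Q_{t+1}=L_t^{\mathsf T}(\tilde Q_{t+1}+\eta I)L_t,\qquad \rho_t=\frac{v^{(t)\mathsf T}Sv^{(t)}}{s_t+\eta}.$$
Its previews generate the same $\sigma$-fields as those of the normal game.

In the coordinates $\tilde x_{t+1}=L_tx_{t+1}$, the dynamics are $\tilde x_{t+1}=\tilde x_t+L_t\mathbf B\mathbf u_t$. Recursion (1) then holds with state matrix $I$, state weights $\tilde Q_{t+1}+\eta I$, and
$$\tilde S_t=L_tSL_t^{\mathsf T}/\rho_t,\qquad \tilde M_t=L_tML_t^{\mathsf T}/\rho_t .$$
As $\eta\to0$, these tend to $s_te_1e_1^{\mathsf T}$ and $cs_te_1e_1^{\mathsf T}$. There are only finitely many distinct previews, so Remark 5 completes the proof. ∎

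### B. Proof of Theorem 1

*Case $n\ge2$.* Let $P_t$ and $V_t$ solve (1) for $\mathcal G$. Let $x_t$ and $w_t$ follow the equilibrium for $\mathcal H$. By (3) and Lemma 3 with $z=Ax_t$,
$$x_t^{\mathsf T}V_tx_t\le x_{t+1}^{\mathsf T}P_tx_{t+1}+\kappa\,w_t^{\mathsf T}M_tw_t ,\tag{9}$$
where $\kappa=\Gamma$. The state $x_{t+1}$ is $\mathcal H_t$-measurable, and hence $\mathcal G_t$-measurable. Therefore
$$\mathbb E[x_{t+1}^{\mathsf T}P_tx_{t+1}]=\mathbb E[x_{t+1}^{\mathsf T}(Q_{t+1}+V_{t+1})x_{t+1}].$$
Take expectations in (9) and sum over $t$. Using (3) and $\Gamma\ge1$, we obtain
$$J(\mathcal G)\le\mathbb E\sum_{t=1}^{T-1}\big(x_{t+1}^{\mathsf T}Q_{t+1}x_{t+1}+\Gamma\,\mathbf u_t^{\mathsf T}R^i_t\mathbf u_t\big)\le\Gamma J(\mathcal H).$$

*Case $n=1$.* Superscripts indicate the information structure. We show by backward induction that
$$\mathbb E[V^{\mathcal G}_t\mid\mathcal H_t]\le\Gamma V^{\mathcal H}_t .\tag{10}$$
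Both sides vanish at $t=T$. If (10) holds at $t+1$, then the tower property and $\Gamma\ge1$ give $\mathbb E[P^{\mathcal G}_t\mid\mathcal H_t]\le\Gamma P^{\mathcal H}_t$.

The numbers $S_t>0$ and $c=M_t/S_t\in[c_-,c_+]$ are $\mathcal H_t$-measurable. Conditional Jensen's inequality and Lemma 4 yield
$$\mathbb E[f_c(S_tP^{\mathcal G}_t)\mid\mathcal H_t]\le\hat f_c\big(S_t\,\mathbb E[P^{\mathcal G}_t\mid\mathcal H_t]\big)\le\hat f_c(\Gamma S_tP^{\mathcal H}_t)\le\Gamma f_c(S_tP^{\mathcal H}_t).$$
Multiplying by $A^2/S_t$ proves (10). Taking expectations at $t=1$ proves the theorem. ∎

### C. Proof of Theorem 2

Choose $c\in\{c_-,c_+\}$ with $\gamma_n(c)=\Gamma$. By Theorem 1 and Lemma 6, it suffices to construct suitable normal games with state matrix $I$.

These games consist of $H$ *rounds*. Each round has $K+1$ stages, numbered $0,\dots,K$, and $s_t=0$ except at stage $0$. When $s_t=0$ we have $F_t(P)=P$. By the tower property, a round therefore acts in (1) as a single stage. Its state weight is the sum of the state weights in the round, and its information is that available at stage $0$. Under preview $W$, stage $k$ is visible from stage $0$ exactly when $k\le W$.

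From now on, variables named $\xi$ are independent, equal to $1$ with probability $\epsilon$ and to $0$ otherwise.

*Part ii).* We use two coordinates $(y,z)$, starting at $(1,1)$, and give any others zero weight. Let $s_t=1$ at stage $0$ of each round, and put $v_j=(1,\ j/H-1)^{\mathsf T}$. Stage $k\ge1$ of round $j$ has state weight
$$\epsilon^{-1}\xi_{jk}\,\psi_k\,v_jv_j^{\mathsf T},$$
with constants $\psi_k\ge0$ to be chosen. Stage $0$ has state weight zero. Finally, add $e_1e_1^{\mathsf T}$ to the last state weight of the game.

Put $\Phi_W=\sum_{k>W}\psi_k$, which is zero for $W\ge K$. Under preview $W$, the total penalty coefficient of round $j$ has conditional mean
$$\Phi_W+\epsilon^{-1}\sum_{k\le \min\{W,K\}}\xi_{jk}\psi_k$$
at stage $0$. This equals $\Phi_W$ with probability at least $1-K\epsilon$. By Lemma 5, $J_W\to g(\Phi_W)$ as $\epsilon\to0$, where $g(\Phi)$ abbreviates $g(\Phi,\dots,\Phi)$.

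For $\Phi=\infty$, the coordinate $y$ falls to zero in $H$ equal steps, so $g(\infty)=c/H$. For $\Phi=0$, the game is scalar, and $g(0)=p_H$, where $p_0=1$ and $p_{k+1}=f_c(p_k)$. We claim that
$$\frac{g(0)}{g(\infty)}=\frac{Hp_H}{c}\longrightarrow\gamma_2(c)\qquad(H\to\infty).\tag{11}$$

- If $c\le2$, then $p_k$ decreases by (7). Its limit is zero, since otherwise the increments of $1/p_k$ would be bounded away from zero. These increments therefore tend to $2-c$, and so $1/(Hp_H)\to2-c$.
- If $c>2$, then $f_c$ is increasing and $f_c(p)\ge p$ on $[0,c-2]$. Hence $p_H\ge\min\{1,c-2\}$, and the ratio diverges.

This proves (11). Fix $H$ with $g(0)/g(\infty)>\mu_K/\mu_0$. Starting from $\Phi_K=0$, the intermediate value theorem gives successively $\Phi_K\le\Phi_{K-1}\le\dots\le\Phi_0<\infty$ with
$$g(\Phi_W)=g(0)\,\mu_W/\mu_K .$$
Set $\psi_k=\Phi_{k-1}-\Phi_k$, multiply the initial state by $(\mu_K/g(0))^{1/2}$, and take $\epsilon$ small. This proves ii).

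*Part i).* If $\Gamma=1$, deterministic weights attain the supremum. Otherwise put $K=W+1$. If $n\ge2$, apply ii) with $\mu_0=\dots=\mu_W$. Two scalar cases remain, and in both we take $\bar x_1=1$.

*Scalar case $c<\frac12$.* Use one round, with $s_t=1$ at stage $0$. Put the state weight $p_*=1/(1-2c)$ at stage $0$, the weight $\epsilon^{-1}\xi\psi$ at stage $K$, and zero elsewhere. Then $J_W=f_c(p_*+\psi)$, which tends to $c$ as $\psi\to\infty$. Also,
$$J_{W+1}\ge(1-\epsilon)f_c(p_*)=\frac{1-\epsilon}{4(1-c)} .$$
So the ratio approaches $\gamma_1(c)$.

*Scalar case $c>2$.* The function $h(p)=(1+cp)/(1+p)^2$ has $h(0)=1$ and $h'(0)=c-2>0$. Choose $\bar p>0$ with $\bar h=h(\bar p)>1$.

Let $E_j$ be the event $\{\xi_1=\dots=\xi_j=1\}$, with $E_0$ the sure event. Give stage $K$ of round $j$ the state weight $\eta\mathbf 1_{E_j}$ for $j<H$, and $\mathbf 1_{E_H}$ for $j=H$. All other state weights vanish. At the start of round $j$, preview $W+1$ reveals $E_1,\dots,E_j$, while preview $W$ reveals only $E_1,\dots,E_{j-1}$. By Remark 5, we may keep these information structures and compute at $\eta=0$.

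At stage $0$ of round $j$, let $s_t=\sigma_j:=\bar p\,(\epsilon\bar h)^{j-H}$. Indexing by rounds, (1) reads $V_j=h(\sigma_jP_j)P_j$.

Under preview $W+1$, backward induction gives
$$P_j=(\epsilon\bar h)^{H-j}\mathbf 1_{E_j},\qquad V_j=\bar hP_j,\qquad J_{W+1}=(\epsilon\bar h)^H .$$
Under preview $W$, backward induction gives, as $\epsilon\to0$,
$$P_j=(1+o(1))\,\epsilon^{H-j+1}\mathbf 1_{E_{j-1}},\qquad \sigma_jP_j=O(\epsilon),\qquad J_W=(1+o(1))\,\epsilon^H .$$
The ratio tends to $\bar h^H$, which is unbounded in $H$. ∎

### D. Proof of Theorem 3

Rescale the state so that $S=e_1e_1^{\mathsf T}$. Let $K=W+1$, $a>1$ and $q>0$. The state $(y,z,d^1,\dots,d^K)$ starts at $(1,1,0,\dots,0)$ and evolves by
$$y_{t+1}=ay_t+b\mathbf u_t,\qquad z_{t+1}=z_t/a,\qquad d^1_{t+1}=y_t-z_t,\qquad d^{k+1}_{t+1}=d^k_t .$$
The state cost of stage $t$ is $qy_{t+1}^2+\epsilon^{-1}\xi_t\psi\,(d^K_{t+1})^2$.

The second term vanishes in the first $K$ stages. For $t\le L:=T-1-K$, stage $t+K$ charges $\epsilon^{-1}\xi_{t+K}\psi\,(y_{t+1}-z_{t+1})^2$. Move this charge to stage $t$, keeping the information structure. The total cost is unchanged. The remaining cost at time $t$ changes by a function of $x_t$ and the $\xi$'s alone, so the equilibrium is also unchanged.

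Lemma 5 now applies to $(y,z)$ with $v_t=(1,-1)^{\mathsf T}$. As $\epsilon\to0$, every preview $W'>W$ corresponds to $\phi=0$. Preview $W$ corresponds to $\phi_t=\psi$ for $t\le L$ and $\phi_t=0$ afterwards.

*Preview $W$.* As $\psi\to\infty$, we get $y_{t+1}=a^{-t}$ for $t\le L$, with moves of size $(a^2-1)a^{-t}$. The last $K$ stages cost $O(a^{-2L})$. Letting $T\to\infty$, the cost tends to
$$\sum_{t\ge1}\big(c(a^2-1)^2+q\big)a^{-2t}=c(a^2-1)+\frac q{a^2-1}.$$

*Preview $W'>W$.* The limiting cost is $p_{T-1}-q$, where $p_0=q$ and $p_{k+1}=q+a^2f_c(p_k)$. Let $\bar p>0$ solve $\bar p\,(2-c+\bar p)=a^2-1$. For $0<p\le\bar p$, identity (7) gives
$$\frac1{f_c(p)}\le\frac{1+p(2-c+p)}p\le\frac{a^2}p .$$
Thus $p_{k+1}\ge p_k+q$ whenever $p_k\le\bar p$. It follows that $p_{T-1}>\bar p$ for infinitely many $T$.

Taking such a $T$ large, then $\psi$ large, then $\epsilon$ small, the ratios $J_{W'}/J_W$ exceed any given number below
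$$\frac{\bar p-q}{c(a^2-1)+q/(a^2-1)} .$$
As $q\to0$, this tends to $1/(c(2-c+\bar p))$. As $a\to1$, we have $\bar p\to0$, which gives the claimed factor.

Finally, add $\eta I$ to $A$ and to every state weight. For small $\eta>0$, the state weights are positive definite and $A$ is invertible. Since $A$ is lower triangular and its only unstable diagonal entry is the actuated one, $(A,\mathbf B)$ is stabilisable. By Remark 5, the ratios change arbitrarily little. ∎

### E. Remaining Proofs

*Proof of Proposition 1.* Put $s^i=1/r^i$. If player $i$ has conditional continuation weight $p^i\ge0$, the stage game has the unique equilibrium
$$u^i=-s^ip^iy,\qquad y=\frac{x}{1+s^1p^1+s^2p^2},$$
at which player $i$ pays $p^i(1+s^ip^i)y^2$. These formulas are continuous for $s^i,p^i\ge0$. We may therefore use zero values in the construction and perturb them afterwards.

Take $\bar x_1=1$ and $W+3$ stages. Let $(s^1,s^2)$ equal $(1,0)$ at the first stage, $(0,\sigma)$ at the last, and $(0,0)$ in between. The state weight is $\epsilon^{-1}\xi\psi$ at stage $W+2$, is $\Lambda$ at the last stage, and is zero elsewhere.

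If the random weight has conditional mean $\phi$ at time $1$, the average cost is
$$\omega(\phi)=\frac12\Big[\frac{p^1}{1+p^1}+\frac{p^2}{(1+p^1)^2}\Big],$$
where
$$p^1=\phi+\frac{\Lambda}{(1+\sigma\Lambda)^2},\qquad p^2=\phi+\frac{\Lambda}{1+\sigma\Lambda}.$$
Thus $J_{W+1}\ge(1-\epsilon)\,\omega(0)$, and $\omega(0)\to1/(2\sigma)$ as $\Lambda\to\infty$. For fixed $\Lambda$, we have $J_W=\omega(\psi)\to\frac12$ as $\psi\to\infty$. The supremum of the ratio is at least $1/\sigma$, and $\sigma>0$ is arbitrary. ∎

*Proof of Corollary 1.* Fix a realisation and a control sequence. Since $S_t$ and $\mathbf B$ have the same range, there is $w_t$ with $S_tw_t=-\mathbf B\mathbf u_t$. By the Cauchy–Schwarz inequality,
$$w_t^{\mathsf T}S_tw_t=-w_t^{\mathsf T}\mathbf B\mathbf u_t\le(w_t^{\mathsf T}S_tw_t)^{1/2}(\mathbf u_t^{\mathsf T}R^p_t\mathbf u_t)^{1/2}.$$
With private effort, $M_t=S_t/N$ and $R^p_t=\sum_iR^i_t$. Hence
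$$w_t^{\mathsf T}M_tw_t\le\frac1N\sum_i\mathbf u_t^{\mathsf T}R^i_t\mathbf u_t .$$
Lemma 3 holds in every dimension. It gives (9) along this trajectory, for the hindsight matrices and with $\kappa=N^2/(2N-1)$. Summing over $t$ yields $J^*\le\kappa\cdot\frac1N\sum_iC^i$, which is (5).

The infimum follows from (5) and Theorem 2 ii), with $K=W+1$ and $\mu_0=\dots=\mu_W$. ∎

*Proof of Proposition 2.* Rescale the state so that $S=e_1e_1^{\mathsf T}$. With $c=\frac12$ and $p=P_{11}$, formula (2) becomes
$$F(P)=P-\theta(p)\,Pe_1e_1^{\mathsf T}P,\qquad \theta(p)=\frac{p+3/2}{(1+p)^2}.$$
Order the entries of $P$ as $P_{11}$, then $P_{1k}$ for $k>1$, then the rest. The Jacobian of $F$ is triangular, with positive diagonal entries $f_c'(p)$, $f_c(p)/p$ and $1$. So the map
$$Q_3\mapsto Q_2+A^{\mathsf T}F(Q_3)A\tag{12}$$
is a local diffeomorphism at $\bar Q_3$. Let $\bar P$ be its value there.

Put $z=A\bar x_1$ and $\beta=e_1^{\mathsf T}Pz$, and consider
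$$\Psi(P)=z^{\mathsf T}F(P)z=z^{\mathsf T}Pz-\beta^2\theta(p).$$
The linear functionals $\beta$ and $p$ of $P$ are independent, because $z$ is not a multiple of $e_1$. At $\bar P$ we have $\beta\ne0$, because $\mathbf u_1$ is a multiple of $\beta$.

The Hessian of $\beta^2\theta(p)$ in $(\beta,p)$ has determinant $-2\beta^2\theta^3(1/\theta)''$. This is negative, since
$$\frac1{\theta(p)}=p+\frac12+\frac1{4p+6}$$
is strictly convex. Hence $\Psi$ has a direction of positive curvature at $\bar P$. There are therefore arbitrarily small symmetric matrices $\Delta$ with
$$\tfrac12\Psi(\bar P+\Delta)+\tfrac12\Psi(\bar P-\Delta)>\Psi(\bar P).$$
Let the two values of $Q_3$ be the local preimages of $\bar P\pm\Delta$ under (12). By (1), the left side is $J_1$ and the right side is $J_0$. ∎
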